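\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\be{\begin{equation}}
\newcommand\ee{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\gep}{\epsilon}
\newcommand{\gl}{\lambda}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\bn}{\bar{n}}
\newcommand{\bj}{\bar{\jmath}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[An Euler Equation for Iterated Differences]{An Euler Equation for Iterated Differences of Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sort $N$ positive numbers, keep the smallest, replace the others by the differences between neighbors, and repeat. On a logarithmic scale this is a deterministic particle system, and we derive its Euler equation without adding any noise. Suppose the data are $e^{-NU_i}$, where the $U_i$ are independent with a density $\rho_0$ such that $e^{Cu}\rho_0(u)$ is non-decreasing for some $C$. We prove that after $tN$ rounds, for any $t$ before the first shock, the data behave like an independent sample from the solution of
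$$\partial_t\rho+\partial_u\big(\rho\,(\gamma+\psi(1+\rho))\big)=0,$$
where $\psi$ is the digamma function. In particular their digits converge to Benford's Law. Starting instead from the Poisson process with intensity $\theta\,dx/x$ on $(0,1]$, or from the Poisson--Dirichlet distribution, we obtain an explicit almost sure limit shape: after $k$ rounds the value of rank $ck$ is $\exp(-k(S_\theta(c)+o(1)))$, where $S_\theta(c)\sim\pi\sqrt{2c/3}$ as $c\to0$. For arbitrarily dependent data in $(0,1]$ satisfying mild density and moment bounds, and $k$ comparable to $N$, the same formula with $\theta=\infty$ is an upper bound, and its constant cannot be improved in general.
\end{abstract}

\maketitle

\section{Introduction}

Positive data obey Benford's Law base $B$ when their base $B$ logarithms are equidistributed modulo $1$. In base $10$ this makes $1$ the leading digit about three times in ten. The law is due to Newcomb and Benford \cite{Ben}, and \cite{BH} is a modern account. Miller and Nigrini \cite{MN} examined the digits of the differences between adjacent order statistics. Where the underlying density is nearly constant these differences are nearly exponential, so their digits are close to Benford but not exactly so. This is the basis of the data integrity test in \cite{NM}. They also asked when the deviations coming from different parts of the data cancel.

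There is one model in which taking differences produces no deviation at all. Call the Poisson process with intensity $\theta\,dx/x$ on $(0,\infty)$ the \textbf{Benford process} of density $\theta$. The scale invariant spacing lemma of Arratia, Barbour and Tavar\'e \cite{ABT} (see also \cite{Ar,Gn}) says that the set of differences between its adjacent points is again a Benford process of density $\theta$. Kurtz asked which other processes reproduce themselves in this way \cite[Problem 21.2]{Ar}. Repeated sorting and differencing is also Poincar\'e's continued fraction algorithm, whose ergodic theory for a fixed number of entries was studied by Daniels \cite{Da}, Parry \cite{Pa} and Nogueira \cite{No}.

We regard the Benford processes as the equilibria of a particle system, and ask what happens to data that are not in equilibrium when the number of rounds is comparable to the number of data. We know of no earlier result in this regime. We show that such data look locally like a Benford process, and that until shocks form the local density obeys an explicit nonlinear conservation law.

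For stochastic particle systems, laws of this kind are well understood; see Rost \cite{Ro}, Yau \cite{Ya} and the book \cite{KL}. For deterministic systems the main obstacle is to prove local equilibrium (see \cite{PS} for a recent discussion). Olla, Varadhan and Yau \cite{OVY} overcame it for Hamiltonian dynamics by adding noise. Without noise there are results for integrable systems, such as hard rods \cite{BDS} and the Toda lattice \cite{AgN}, which have infinitely many conserved densities. Our dynamics has no noise, and we prove that a single conserved density governs it.

\subsection{Definitions}

Let $x_1\ge x_2\ge\cdots\ge0$ be a sequence tending to zero. A data set of size $N$ is sorted and padded with zeros, so that $x_{N+1}=0$. Let $\Delta x$ be the decreasing rearrangement of the differences $x_j-x_{j+1}$. For a finite data set these are the $N-1$ differences studied in \cite{MN}, together with the smallest value.

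The \textbf{depth} of $x_j$ is $u_j=-\log x_j$. In one round the point at depth $u_j$ moves to depth $u_j+\varphi_j$, where
\be \varphi_j\ =\ \varphi(u_{j+1}-u_j),\qquad \varphi(g)\ =\ -\log(1-e^{-g}),\qquad \varphi(\infty)\ =\ 0. \ee
Throughout, $\zeta,\zeta_i,\zeta_i'$ denote independent standard exponential variables. The mean velocity and the flux at density $\theta$ are
\be V(\theta)\ =\ \E\varphi(\zeta/\theta)\ =\ \sum_{n=1}^\infty\frac{\theta}{n(n+\theta)}\ =\ \gamma+\psi(1+\theta),\qquad J(\theta)\ =\ \theta V(\theta), \ee
where $\gamma$ is Euler's constant and $\psi=\Gamma'/\Gamma$. As $J''(\theta)=\sum_n 2n(n+\theta)^{-3}$, the function $J'$ is a smooth, increasing, concave bijection of $[0,\infty)$, and
\be\label{eq:Jpp} 0\ <\ J''(\theta)\ \le\ 2/\theta. \ee

\begin{defi}[Spread Sample, Stable Statistic]
A spread sample of size $N$ from a probability density $\rho$ on $\R$ is the data set $\{e^{-NU_1},\dots,e^{-NU_N}\}$, where the $U_i$ are independent with density $\rho$. A measurable real function of a data set of size $N$ is a stable statistic if altering one value changes it by at most $1$.
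\end{defi}

Thus a spread sample has about $\rho(u)$ points per unit of depth near depth $uN$. The number of values lying in a given set is a stable statistic. So is, after division by a constant, the number of occurrences of a given pattern among a bounded number of consecutive order statistics.

\subsection{Results for Iterated Differences of Order Statistics}

\begin{thm}[Euler Equation for Iterated Differences]\label{thm:euler}
Let $\rho_0$ be a probability density on $\R$ such that $e^{Cu}\rho_0(u)$ is non-decreasing for some $C>0$. Let $\rho$ be the entropy solution of
\be\label{eq:euler} \partial_t\rho+\partial_uJ(\rho)\ =\ 0 \ee
with initial value $\rho_0$, and let
\be T\ =\ \sup\{t\ge0:\ u+tJ'(\rho_0(u))\text{ is non-decreasing in }u\} \ee
be the time of the first shock. Fix $t\in(0,T)$, and let $X$ and $Y$ be spread samples of size $N$ from $\rho_0$ and $\rho(t,\cdot)$. For every $\gep>0$ there is a $c>0$ such that, for all large $N$ and every stable statistic $f$,
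\be\label{eq:main} \Prob\left(\big|f(\Delta^{\lfloor tN\rfloor}X)-\E f(Y)\big|>\gep N\right)\ \le\ e^{-cN}. \ee
\end{thm}

The hypothesis implies $\rho_0\le C$ and, by \eqref{eq:Jpp}, $T\ge 1/(2C)$. It allows upward jumps. For example, $X$ may consist of the $N$th powers of $N$ independent uniform variables on $[0,1]$. If $U$ has a density, then $NU/\log B \bmod 1$ converges to the uniform distribution by the Riemann--Lebesgue lemma. Applying \eqref{eq:main} to digit counts therefore gives

\begin{cor}[Benford Behavior of Iterated Differences]
Under the assumptions of Theorem \ref{thm:euler}, the distribution of the digits of $\Delta^{\lfloor tN\rfloor}X$ converges in probability to Benford's Law in every base $B>1$.
\end{cor}

If we cut the Benford process off at $1$ then no shock ever forms, and \eqref{eq:euler} can be solved explicitly. For $0<\theta\le\infty$ and $c>0$ put
\be S_\theta(c)\ =\ \min_{0<s\le\theta}\left(\gamma+\psi(1+s)+\frac cs\right). \ee
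The function $s^2V'(s)=\sum_n s^2/(n+s)^2$ increases from $0$ to $\infty$. If $s_c$ is the point where it equals $c$, then $S_\theta(c)=S_\infty(c)=J'(s_c)$ whenever $\theta\ge s_c$. Since $V(s)\sim\pi^2s/6$ as $s\to0$, we have $S_\theta(c)\sim\pi\sqrt{2c/3}$ as $c\to0$.

\begin{thm}[Limit Shape for the Benford Process]\label{thm:shape}
Let $X$ be the restriction to $(0,1]$ of the Benford process of density $\theta\in(0,\infty)$. If $j=j(k)$ and $j/k\to c\in(0,\infty)$, then almost surely
\be \lim_{k\to\infty}\ -\frac1k\log(\Delta^kX)_j\ =\ S_\theta(c). \ee
The same holds if $X$ has the Poisson--Dirichlet distribution with parameter $\theta$.
\end{thm}

Half of this statement is universal. It requires neither independence nor widely spread data, and it holds for every $t$.

\begin{thm}[Universal Rate of Decay]\label{thm:universal}
For each $N$ let $X=\{X_1,\dots,X_N\}$ be random values in $(0,1]$. Assume that, for some constant $C$, their logarithms have a joint density bounded by $N^{CN}$ and $\sum_i\E|\log X_i|\le CN^2$. Let $k/N\to t\in(0,\infty)$ and $j/k\to c\in(0,\infty)$, with $j\le N$. Then for every $\gep>0$,
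\be \Prob\left((\Delta^kX)_j\le e^{-k(S_\infty(c)-\gep)}\right)\ \to\ 1. \ee
For every $c$ there are a $t$ and data satisfying these assumptions for which $S_\infty(c)$ cannot be replaced by a larger number.
\end{thm}

In particular Theorem \ref{thm:universal} applies to independent samples from any fixed bounded density on $[0,1]$.

\begin{rek}
We do not prove Theorem \ref{thm:euler} past the first shock. Nor do we prove a lower bound matching Theorem \ref{thm:universal} for samples from a fixed density, as there the corresponding solution of \eqref{eq:euler} has a shock from the start. We expect both statements to be true.
\end{rek}

\begin{rek}
Several of our tools are borrowed. The passage from local equilibrium to \eqref{eq:euler} is Yau's relative entropy method \cite{Ya}. The invertible map in \S\ref{sec:ext} is the natural extension construction of Arnoux and Nogueira \cite{ArN}, and a finite form of the planar Poisson process used in \cite{ABT}; the invariant density it yields is known (see \cite[\S6.5]{Me}). The new step is Proposition \ref{prop:local}. There we use a monotone Hellinger affinity to show that, at most times, the deterministic dynamics leaves the data statistically insensitive to \emph{independent} random displacements of their logarithms. A theorem of Dobrushin and Stone \cite{St} then identifies the local limits.
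\end{rek}

We establish local equilibrium in \S\ref{sec:local} and deduce Theorem \ref{thm:euler} in \S\ref{sec:euler}. Theorems \ref{thm:shape} and \ref{thm:universal} are proved in \S\ref{sec:shape}. The appendices contain the Dobrushin--Stone argument and a smoothing lemma.

\section{Proof of Local Equilibrium}\label{sec:local}

Write $D(Q\|P)$ for relative entropy. We use the standard inequality
\be\label{eq:ent} \E_Qf\ \le\ D(Q\|P)+\log\E_Pe^f. \ee
If $P$ is a product of $N$ measures and $f$ changes by at most $c$ when one coordinate is altered, McDiarmid's bound \cite{McD} is $\log\E_Pe^{s(f-\E_Pf)}\le Ns^2c^2/8$. It gives
\be\label{eq:bd} |\E_Qf-\E_Pf|\ \le\ c\sqrt{N D(Q\|P)/2},\qquad P(|f-\E_Pf|\ge a)\ \le\ 2e^{-2a^2/(Nc^2)}. \ee

\subsection{An invertible extension}\label{sec:ext}

Let $\sigma=\prod dx_j/x_j$ on $\{x_1>\cdots>x_N>0\}$, viewed as a measure on sets of $N$ positive numbers. Ties form a null set and are ignored. Consider a set of $N$ pairs $(x_j,\gl_j)$ of positive numbers, listed so that $x_1>\dots>x_N$. Let $\widehat\Delta$ send it to the set of pairs
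\be\label{eq:ext} (y_i,\Lambda_i)\ =\ (x_i-x_{i+1},\ \gl_1+\dots+\gl_i),\qquad 1\le i\le N. \ee
On first coordinates $\widehat\Delta$ acts as $\Delta$. To invert it, list the pairs so that $\Lambda_1<\dots<\Lambda_N$, and put $x_j=\sum_{i\ge j}y_i$ and $\gl_j=\Lambda_j-\Lambda_{j-1}$, with $\Lambda_0=0$. Note that \emph{the ordered list $(\gl_1,\dots,\gl_N)$ is determined by the set $\Lambda$ alone}.

The linear map \eqref{eq:ext} has determinant $1$, and $\sum y_i\Lambda_i=\sum x_j\gl_j$. Hence $\widehat\Delta$ is a bijection preserving the measure
\be m\ =\ \prod_j e^{-x_j\gl_j}\,dx_j\,d\gl_j \ee
on sets of pairs. Under $m$ each of the sets $x$ and $\gl$ has marginal $\sigma$. Given either set, the $N$ products $x_j\gl_j$ are independent standard exponentials. In particular $\Delta$ preserves $\sigma$.

Suppose a random set of pairs has density $P$ with respect to $m$, and its marginals $x$ and $\gl$ have densities $p$ and $q$ with respect to $\sigma$. Define
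\be I(\gl|x)\ =\ \E\log\frac{P(x,\gl)}{p(x)},\qquad I(x|\gl)\ =\ \E\log\frac{P(x,\gl)}{q(\gl)}. \ee
These are the mean relative entropies of the conditional law of the products, given $x$ and given $\gl$ respectively, with respect to independent standard exponentials. Both lie in $[0,\infty]$.

\subsection{The entropy balance}

Fix $\tau>0$ and let $K=\lfloor\tau N\rfloor$. A \textbf{reference profile} is a function $r:[0,\tau]\times\R\to(0,\infty)$ such that $\log r$ is Lipschitz and $M=\int r(t,u)\,du$ is finite and independent of $t$. Such an $r$ is bounded and tends to $0$ as $|u|\to\infty$. Let $\Pi_k$ be the law of the Poisson process of depths with intensity $r(k/N,u/N)\,du$. On configurations of $N$ points its density with respect to $\sigma$ is
\be \pi_k(x)\ =\ e^{-MN}\prod_j r(k/N,u_j/N). \ee

For each $N$ let $X$ be any random data set of size $N$ having a density. Write $X^k=\Delta^kX$, let $p_k$ be its density with respect to $\sigma$, and set
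\be D_k\ =\ \E\log\frac{p_k(X^k)}{\pi_k(X^k)},\qquad d_k\ =\ \E\log\frac{p_k(X^k)}{p_{k+1}(X^{k+1})}. \ee
Thus $D_k$ is the entropy of $X^k$ relative to $\Pi_k$. If we attach $\gl_j=\zeta_j/x_j$ to the points of $X^k$, the resulting pairs have density $p_k(x)$ with respect to $m$. After one application of $\widehat\Delta$ they have $I(\gl|x)=d_k$, so $d_k\ge0$. Implied constants below never depend on $N$ or $k$, and all statements hold equally along subsequences of $N$.

\begin{lem}\label{lem:balance}
Assume $D_0<\infty$. There is a finite function $\kappa(A)$ of $A\ge0$, depending only on $r$ and tending to $0$ as $A\to\infty$, such that the jumps of $X^k$ satisfy
\be\label{eq:jumps} \E\sum_j(\varphi_j-A)_+\ \le\ 2D_k+2\kappa(A)N. \ee
Moreover, for $k<K$,
\be\label{eq:balance} D_{k+1}+d_k\ =\ D_k+\E\sum_j\left[\log r\Big(\frac kN,\frac{u_j}N\Big)-\log r\Big(\frac{k+1}N,\frac{u_j+\varphi_j}N\Big)\right], \ee
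and
\be\label{eq:apriori} \max_{k\le K}D_k+\sum_{k<K}d_k\ =\ O(D_0+N). \ee
\end{lem}

\begin{proof}
Let $\kappa(A)=(\sup r)\int_0^\infty(e^{(\varphi(g)-A)_+/2}-1)\,dg$. This is finite and tends to $0$, because $(1-e^{-g})^{-1/2}-1$ is integrable. Under $\Pi_k$, given $u_1,\dots,u_j$, the next gap has a defective density bounded by $\sup r$. The conditional mean of $e^{(\varphi_j-A)_+/2}$ is therefore at most $e^{\kappa(A)}$. The partial products of $e^{(\varphi_j-A)_+/2-\kappa(A)}$ form a supermartingale, so the full product has mean at most $1$. Now \eqref{eq:ent} gives \eqref{eq:jumps}.

To obtain \eqref{eq:balance}, take expectations in
$$\log\frac{p_{k+1}}{\pi_{k+1}}+\log\frac{p_k}{p_{k+1}}\ =\ \log\frac{p_k}{\pi_k}+\log\frac{\pi_k}{\pi_{k+1}}.$$
Both terms on the left have integrable negative parts. The last term is bounded in absolute value by $O(1/N)\sum_j(1+\varphi_j)$, whose mean is $O(1+D_k/N)$ by \eqref{eq:jumps}. By induction all terms are integrable, and Gronwall's inequality gives \eqref{eq:apriori}.
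\end{proof}

\subsection{The local limits}

Let $w$ be a continuous, compactly supported probability density. Choose $k$ uniformly from $\{0,\dots,K-1\}$ and $a$ with density $w$, independently of each other and of $X$. Let $Z_N$ be the set of depths of $X^k$, translated by $-aN$. Its intensity is at most $\sup w$ everywhere, so the $Z_N$ are tight in the vague topology. Every limit in distribution is stationary, since $w(\cdot+z/N)\to w$ in $L^1$ for each $z$.

\begin{prop}[Local Equilibrium]\label{prop:local}
If $D_0=O(N\log N)$, then every limit in distribution $Z$ of a subsequence of the $Z_N$ is a Poisson process with a random constant intensity $\Theta\ge0$, and $\E\Theta\le\sup w$.
\end{prop}

\begin{proof}
\emph{Step 1: two auxiliary processes.} Let $n=\lfloor N^{1/3}\rfloor$. Divide the times $0\le k<K$ into long blocks of $n^2$ steps, and each long block into $n$ short blocks of $n$ steps. The $o(K)$ times left over do not affect any average below, and we discard them.

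At the start $k_0$ of a long block, attach $\gl_j=\zeta_j/x_j$ to $X^{k_0}$ and iterate $\widehat\Delta$. This gives pairs $(X^k,\gl^k)$ for $k_0\le k\le k_0+n^2$. Since $\widehat\Delta$ is a bijection preserving $m$, their density, evaluated along the trajectory, is always $p_{k_0}(X^{k_0})$. If $q_k$ is the density of the set $\gl^k$, we get
\be \alpha_k\ :=\ I(\gl^k|X^k)\ =\ \sum_{k_0\le i<k}d_i,\qquad I_k\ :=\ I(X^k|\gl^k)\ =\ \E\log\frac{p_{k_0}(X^{k_0})}{q_k(\gl^k)}. \ee
At time $k_0$, dropping that index and writing $1/\gl$ for the set of reciprocals,
$$I_{k_0}\ =\ D_{k_0}+\E\log\frac{\pi(X)}{\pi(1/\gl)}+\E\log\frac{\pi(1/\gl)}{q(\gl)}.$$
The middle term is $O(1)$, as $\log r$ is Lipschitz and $\E|\log\zeta|<\infty$. The last term is at most $0$ by Jensen's inequality, as $\sigma$ is invariant under taking reciprocals and $\int\pi\,d\sigma\le1$. By \eqref{eq:apriori}, $I_{k_0}=O(N\log N)$.

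Now consider a short block $k_1-n\le k<k_1$. At time $k_1$ keep the $\gl_i$ of the current long block, give them fresh partners $\tx_i=\zeta_i'/\gl_i$, and run these pairs \emph{backwards} with $\widehat\Delta^{-1}$. By the description of the inverse, at each time $k$ of the short block we obtain pairs $(\tx_j,\gl_j)$ with $\tx_1>\dots>\tx_N$ and with the same ordered list $\gl^k$ that is attached to $X^k$. Call the set of first coordinates $\widetilde X^k$. The density of these pairs along the trajectory is $q_{k_1}(\gl^{k_1})$, so
\be \beta_k\ :=\ I(\widetilde X^k|\gl^k)\ =\ \E\log\frac{q_{k_1}(\gl^{k_1})}{q_k(\gl^k)},\qquad I_k\ =\ \beta_k+I_{k_1}. \ee
The same computation applies to any two times $k<k_1$ of the long block, so $I_k$ is non-increasing. Hence the $\beta_k$ in one long block sum to at most $nI_{k_0}$. Summing over all blocks and using \eqref{eq:apriori},
\be\label{eq:ab} \sum_k\alpha_k\ =\ O(n^2N\log N)\ =\ o(N^2),\qquad \sum_k\beta_k\ =\ O\Big(\frac{N^2\log N}{n}\Big)\ =\ o(N^2). \ee

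\emph{Step 2: $X^k$ and $\widetilde X^k$ are locally proportional.} Within a short block, and at its endpoint $k_1$, let $\cH_k=\sum_j\gl_j\sqrt{x_j\tx_j}$, where $x_j$ and $\tx_j$ are the two partners of $\gl_j$ at time $k$. The sums $\sum\gl_jx_j$ and $\sum\gl_j\tx_j$ are conserved and have mean $N$, so $0\le\E\cH_k\le N$. With $y_i=x_i-x_{i+1}$ and $\ty_i=\tx_i-\tx_{i+1}$, \eqref{eq:ext} gives $\cH_{k+1}=\sum_j\gl_j\sum_{i\ge j}\sqrt{y_i\ty_i}$. Therefore
\be\label{eq:hell} \cH_k-\cH_{k+1}\ =\ \sum_j\gl_j\sqrt{x_j\tx_j}\left(1-\sum_{i\ge j}\sqrt{\frac{y_i}{x_j}\cdot\frac{\ty_i}{\tx_j}}\right). \ee
Both $(y_i/x_j)_{i\ge j}$ and $(\ty_i/\tx_j)_{i\ge j}$ are probability vectors. By Cauchy--Schwarz, the bracket in \eqref{eq:hell} is at least half the square of their total variation distance. Comparing tail sums, it is at least $\delta_j^2/2$, where
$$\delta_j\ =\ \max_{l>j}\left|\frac{x_l}{x_j}-\frac{\tx_l}{\tx_j}\right|.$$
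The left side of \eqref{eq:hell} telescopes over each short block. So if $k$ and the rank $j$ are both chosen uniformly at random, then
$$\E\big[\gl_j\sqrt{x_j\tx_j}\ \delta_j^2\big]\ \le\ 2/n.$$
Apply \eqref{eq:bd} conditionally to $\sum_jf(\gl_jx_j)$ and $\sum_jf(\gl_j\tx_j)$, with $f$ bounded. By \eqref{eq:ab}, each of $\gl_jx_j$ and $\gl_j\tx_j$ converges in distribution to $\zeta$. Consequently, for random $(k,j)$,
\be\label{eq:close} \delta_j\to0\quad\text{and}\quad\frac1N\log\frac{x_j}{\tx_j}\to0\qquad\text{in probability}. \ee

\emph{Step 3: independent displacements have no effect.} Fix $l\ge1$ and a continuous $F:[0,1]^l\to\R$ that vanishes whenever its last argument lies in some neighborhood of $1$. Put
$$\Psi(x)\ =\ \sum_{j\le N}w(u_j/N)\,F\Big(\frac{x_{j+1}}{x_j},\dots,\frac{x_{j+l}}{x_j}\Big),$$
and for a function $f$ of a data set let $Gf(x)=\E f(\{\zeta_i/x_i\})$. Altering one value changes $\Psi$ by $O(1)$, and hence also changes $G\Psi$ by $O(1)$. Write $\approx$ when the averages over $k$ differ by $o(N)$. Then
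\be\label{eq:chain} \E\Psi(X^k)\ \approx\ \E\Psi(\widetilde X^k)\ \approx\ \E\,G\Psi(\gl^k)\ \approx\ \E\,GG\Psi(X^k). \ee
The first relation follows from \eqref{eq:close} and uniform continuity. The other two follow from \eqref{eq:ab} and \eqref{eq:bd}, applied conditionally on the set $\gl^k$ and on $X^k$ respectively. Now $GG\Psi(x)=\E\Psi(\{x_i\zeta_i'/\zeta_i\})$. Thus \eqref{eq:chain} says that adding independent copies of $\xi=\log(\zeta/\zeta')$ to the depths changes the average of $\E\Psi/N$ by $o(1)$.

\emph{Step 4: passing to the limit.} A star will denote the result of these independent displacements. For a configuration $\cdots\le z_j\le z_{j+1}\le\cdots$ on $\R$ and a continuous, compactly supported $\chi$, let
$$\Phi(z)\ =\ \sum_j\chi(z_j)F(e^{z_j-z_{j+1}},\dots,e^{z_j-z_{j+l}}),$$
where missing points are placed at $+\infty$. This functional is vaguely continuous. It is also bounded, since a non-zero term requires $z_{j+l}-z_j$ to exceed a fixed positive number. Integrating over $a$ shows that $\E\Phi(Z_N)$ equals $\int\chi$ times the average of $\E\Psi(X^k)/N$, up to $o(1)$. The same holds after displacement, so $\E\Phi(Z_N)-\E\Phi(Z_N^*)\to0$.

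Along our subsequence $Z_N^*$ converges to $Z^*$. Indeed, by the bound on the intensity, the mean number of points entering a bounded interval by a displacement larger than $R$ is $O(\Prob(|\xi|>R))$, uniformly in $N$. Hence $\E\Phi(Z)=\E\Phi(Z^*)$.

It follows that for every $l$ the mean measures, per unit length, of the vectors $(e^{z_j-z_{j+i}})_{1\le i\le l}$ are the same for $Z$ and $Z^*$ on the set where the last coordinate is less than $1$. A multiple point of $Z$ would, for some $l$, produce a vector in this set with first coordinate $1$. As $Z^*$ is simple, so is $Z$, and the two mean measures agree everywhere. Thus the unnormalized Palm measures of $Z$ and $Z^*$ agree on the gaps to the right of the origin. Since the sequence of gaps is stationary under a Palm measure, the Palm measures coincide. By the Palm inversion formula \cite[Chapter 13]{DV}, $Z$ and $Z^*$ have the same law. Lemma \ref{lem:dob} completes the proof.
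\end{proof}

\subsection{The flux}

Fix $A>0$, let $\varphi^A=\min(\varphi,A)$, and let $J_A(\theta)=\theta\,\E\varphi^A(\zeta/\theta)\le J(\theta)$. For $\ell\ge1$ define the local density and flux of $X^k$ at depth $a$ by
\be \bn\ =\ \frac1\ell\,\#\{j:u_j\in[a,a+\ell)\},\qquad \bj\ =\ \frac1\ell\sum_{j:\,u_j\in[a,a+\ell)}\varphi_j^A. \ee
Note that $\int\bn\,da=N$.

\begin{lem}\label{lem:flux}
If $D_0=O(N\log N)$, then for all $A,b>0$,
\be\label{eq:oneblock} \lim_{\ell\to\infty}\limsup_{N\to\infty}\frac1{N^2}\sum_{k<K}\int_{-bN}^{bN}\E\,|\bj-J_A(\bn)|\,da\ =\ 0. \ee
Also, given $s_0,\gep>0$, for all large $A$ we have
\be\label{eq:tangent} J_A(\theta)\ \ge\ J(s)+J'(s)(\theta-s)-\gep\theta\qquad(\theta\ge0,\ \ 0\le s\le s_0). \ee
\end{lem}

\begin{proof}
We have $\varphi(g)<A$ only if $g>g_A:=\varphi(A)$. Hence
$$0\le A\bn-\bj\le A(1+1/g_A),\qquad 0\le A\theta-J_A(\theta)\le A\theta e^{-\theta g_A}\le A/g_A.$$
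So $|\bj-J_A(\bn)|$ is bounded, uniformly in $\ell$. It is almost surely continuous as a function of any stationary point process. Apply Proposition \ref{prop:local} with $w$ positive on $[-b,b]$. As $\E\Theta\le\sup w$, it suffices to show that $\E|\bj-J_A(\bn)|\to0$ as $\ell\to\infty$ for a Poisson process of intensity $\theta$, uniformly for bounded $\theta$. This holds because $J_A$ is continuous, while $\bn$ and $\bj$ have means $\theta$ and $J_A(\theta)$ and variances $O(1/\ell)$. (For $\bj$ use the Poincar\'e inequality for Poisson processes. An added point changes $\ell\bj$ by at most $2A$, and by an exponentially small amount if it is far from the block.)

For \eqref{eq:tangent}, note that $J_A(\theta)/\theta$ is continuous and increasing in $\theta$, and increases to $V(\theta)$ as $A\to\infty$. Choose $\theta_1$ with $V(\theta_1)>J'(s_0)$. For large $A$ and $\theta\ge\theta_1$ we have $J_A(\theta)\ge J'(s_0)\theta$, which suffices since $J(s)\le sJ'(s)$. On $[0,\theta_1]$, Dini's theorem gives $J_A(\theta)\ge J(\theta)-\gep\theta$ for large $A$, and $J$ is convex.
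\end{proof}

\section{Proof of Theorem \ref{thm:euler}}\label{sec:euler}

We first show that smooth solutions of \eqref{eq:euler} are stable in relative entropy. It is important that the rate depends only on a one-sided bound for the slope.

\begin{prop}\label{prop:stable}
Let $r$ be a reference profile solving \eqref{eq:euler}, such that the gradient of $\log r$ is Lipschitz and $v:=-\partial_u\log r\le C_0$, where $C_0>0$. If $D_0=O(N)$, then
\be \limsup_{N\to\infty}D_K/N\ \le\ e^{4C_0\tau}\limsup_{N\to\infty}D_0/N. \ee
\end{prop}

\begin{proof}
Fix $\gep>0$. We choose $A$, then $b$, then $\ell$, and finally let $N\to\infty$. Take $A$ so large that $2C_0\kappa(A)\le\gep$ and \eqref{eq:tangent} holds with $s_0=\sup r$ and with $\gep/\sup|v|$ in place of $\gep$.

By \eqref{eq:euler}, $\partial_t\log r=J'(r)v$. In \eqref{eq:balance} we apply Taylor's theorem to the first $\varphi_j^A$ units of each jump, and use $v\le C_0$ and \eqref{eq:jumps} for the rest. As $d_k\ge0$, this gives
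\be\label{eq:step} D_{k+1}-D_k\ \le\ \frac1N\,\E\sum_jv\cdot\big(\varphi_j^A-J'(r)\big)+\frac{2C_0D_k}N+\gep+O(1/N), \ee
where $v$ and $r$ are evaluated at $(k/N,u_j/N)$. Since $v$ and $vJ'(r)$ are Lipschitz, the sum equals $\int v\cdot(\bj-J'(r)\bn)\,da+O(\ell)$, with $v$ and $r$ now evaluated at $(k/N,a/N)$. The function $v\cdot(rJ'(r)-J(r))=-rV'(r)\partial_ur$ is an integrable derivative with integral zero, so we may add it to the integrand. The sum in \eqref{eq:step} is thus
\be\label{eq:smear} \int v\cdot\big(\bj-J(r)-J'(r)(\bn-r)\big)\,da+O(\ell). \ee

For any set $B$ and $s>0$, \eqref{eq:ent} gives
$$\E\,\#\{j:u_j/N\in B\}\ \le\ \frac1s\left(D_k+(e^s-1)N\int_Br(k/N,u)\,du\right).$$
We have $D_k=O(N)$ by \eqref{eq:apriori}, and $r(t,u)=O(r(0,u))$. Taking first $s$ and then $b$ large, we can ensure that $|a|>bN$ contributes at most $\gep N$ to the mean of \eqref{eq:smear}, for every $k$.

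On $|a|\le bN$ we replace $\bj$ by $J_A(\bn)$. By \eqref{eq:oneblock}, for large $\ell$ and $N$ the resulting errors in \eqref{eq:step} sum in absolute value to at most $\gep N$. Let $\eta(\theta|s)=\theta\log(\theta/s)-\theta+s$, whose second derivative in $\theta$ is $1/\theta$. By \eqref{eq:tangent}, \eqref{eq:Jpp} and $J_A\le J$,
$$-\frac{\gep\,\bn}{\sup|v|}\ \le\ J_A(\bn)-J(r)-J'(r)(\bn-r)\ \le\ 2\eta(\bn|r).$$
The new integrand is therefore at most $2C_0\eta(\bn|r)+\gep\bn$.

It remains to bound the mean of $\int\eta(\bn|r)\,da$. Consider the blocks $[a,a+\ell)$ whose left endpoints lie in $[-bN,bN]$ and in a fixed coset of $\ell\mathbb{Z}$. There are $L\le2bN/\ell+1$ of them. Under $\Pi_k$ their counts are independent Poisson variables with means $\ell\bar r$, where $\bar r=r\,(1+O(\ell/N))$. By Chernoff's bound, any given vector of counts has probability at most $\exp(-\ell\sum\eta(\bn|\bar r))$. The vector of counts of $X^k$ takes at most $\binom{N+L}{L}$ values, and its relative entropy is at most $D_k$. Hence
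$$\ell\sum\E\,\eta(\bn|\bar r)\ \le\ D_k+\log\binom{N+L}L.$$
Replacing $\bar r$ by $r$ costs $O(\ell)$. Averaging over the coset gives
\be \int_{-bN}^{bN}\E\,\eta(\bn|r)\,da\ \le\ D_k+O\Big(\frac{N\log\ell}{\ell}+\ell\Big). \ee
Summing \eqref{eq:step} we conclude that, for large $\ell$ and $N$ and all $k\le K$,
$$D_k\ \le\ D_0+\frac{4C_0}N\sum_{i<k}D_i+(5\tau+1)\gep N.$$
The proposition follows from Gronwall's inequality, as $\gep$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
Suppose the theorem fails for some $\gep$. Then along a subsequence there are stable statistics $f_N$ such that $\Delta^{\lfloor tN\rfloor}X$ lies in the set
$$\mathcal{E}_N\ =\ \{x:\ |f_N(x)-\E f_N(Y)|>\gep N\}$$
of data sets of size $N$ with probability $e^{-o(N)}$. Condition $X$ on this event. Its density then satisfies
$$p_0(x)\ \le\ e^{o(N)}\,N!\,N^{-N}\prod_j\rho_0(u_j/N).$$
Take $\tau=t$, and use the profile $r_\delta$ of Lemma \ref{lem:smooth}, with mass $M_\delta$. By that lemma and Stirling's formula, $D_0\le(M_\delta-1+C_0\delta)N+o(N)$. Proposition \ref{prop:stable} gives
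\be\label{eq:upper} \limsup D_K/N\ \le\ e^{4C_0t}(M_\delta-1+C_0\delta), \ee
and the right side tends to $0$ with $\delta$.

On the other hand, entropy solutions are contractive in $L^1$ \cite{Kr}, so $r_\delta(t,\cdot)\to\rho(t,\cdot)$ in $L^1$. Conditioned to have $N$ points, $\Pi_K$ is the law of a spread sample from $r_\delta(K/N,\cdot)/M_\delta$. For small $\delta$ and large $N$ this density is within $\gep/2$ of $\rho(t,\cdot)$ in total variation, so the mean of $f_N$ for this sample is within $\gep N/2$ of $\E f_N(Y)$. By \eqref{eq:bd}, $\Pi_K(\mathcal{E}_N)\le2e^{-\gep^2N/2}$. As the conditioned $X^K$ always lies in $\mathcal{E}_N$, we get $D_K\ge\gep^2N/2-\log2$. This contradicts \eqref{eq:upper} for small $\delta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:shape} and \ref{thm:universal}}\label{sec:shape}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $z=S_\theta(c)$ and $0<\gep<\min(1,z)$. Choose an integer $L>4\theta$ with $L/(2\theta)>z+2+\log2$, and set $N=Lk$ and $t=1/L$. Let $X'$ be a spread sample of size $N$ from
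$$\rho_0(u)\ =\ \theta\min(1,e^{1-2\theta u})\quad(u\ge0),\qquad \rho_0(u)\ =\ 0\quad(u<0).$$
Theorem \ref{thm:euler} applies with $C=2\theta$, since $t<1/(4\theta)\le T$.

As $J'\ge0$, the solution on $u\le1/(2\theta)$ is the rarefaction wave issuing from the jump at the origin. Explicitly, $\rho=0$ for $u<0$, $J'(\rho)=u/t$ for $0\le u/t\le J'(\theta)$, and $\rho=\theta$ after that. Thus for $0\le ty\le1/(2\theta)$,
\be \int_{-\infty}^{ty}\rho(t,u)\,du\ =\ t\,h(y),\qquad h(y)\ =\ \max_{0\le s\le\theta}\big(sy-J(s)\big). \ee
The function $h$ is continuous and strictly increasing on $[0,\infty)$. We have $h(y)\ge c$ exactly when $y\ge V(s)+c/s$ for some $s\in(0,\theta]$, so $h(z)=c$. Apply \eqref{eq:main} to the number of points of depth at most $(z\pm\gep)k$. We find that
\be\label{eq:finite} \left|\frac1k\log(\Delta^kX')_j+z\right|\ \le\ \gep \ee
except with probability exponentially small in $k$.

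We now transfer this to $X$. Rearrangement does not increase the supremum distance between sequences, so $\Delta$ at most doubles it. Deleting all points of depth greater than $N/(2\theta)$, from either $X$ or $X'$, therefore changes each entry of the $k$th iterate by at most $2^ke^{-N/(2\theta)}\le e^{-(z+2)k}$. This is negligible in \eqref{eq:finite}.

After the deletion, both sets consist of a random number of independent depths, uniform on $[0,N/(2\theta)]$. This number is Poisson with mean $N/2$ for $X$, and binomial with parameters $(N,1/2)$ for $X'$. The Poisson number is within $N^{2/3}$ of $N/2$ except with probability $O(e^{-N^{1/3}/2})$, and each value in that range has binomial probability at least $e^{-O(N^{1/3})}$. So \eqref{eq:finite} holds for $X$, with $2\gep$ in place of $\gep$, outside events whose probabilities are summable in $k$. The Borel--Cantelli lemma proves the first claim.

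If $x_1$ is the largest point of $X$, the other points divided by $x_1$ form another Benford process on $(0,1)$. Hence $\Delta X/x_1$ has the Poisson--Dirichlet distribution with parameter $\theta$ (see \cite[(8.2)]{Ar}). The second claim follows because $\Delta$ commutes with scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take $\tau>t$ and the reference profile $r=e^{-|u|}$. Then
$$D_0\ \le\ \log(N!\,N^{CN})+2N+CN\ =\ O(N\log N),$$
so Lemma \ref{lem:flux} applies. Fix $0<s<s_c$ and $\delta>0$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. With $u_l$ the depths of $X^i$, put
$$W_i\ =\ \sum_{l\le N}\chi\left(\frac{u_l-iJ'(s)}N\right).$$
Then $W_0=0$. Truncating the jumps can only increase $W_{i+1}$, so Taylor's theorem gives
$$W_{i+1}-W_i\ \le\ \frac1N\int\chi'\left(\frac{a-iJ'(s)}N\right)\big(\bj-J'(s)\bn\big)\,da+O(\ell/N).$$
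Sum over $i<k$, and replace $\bj$ by $J_A(\bn)$ using \eqref{eq:oneblock}. By \eqref{eq:tangent}, for any $\gep'>0$ and large $A$,
$$J_A(\bn)-J'(s)\bn\ \ge\ -s^2V'(s)-\gep'\bn.$$
Since $\chi'\le0$, $\int|\chi'|=1$ and $\int\bn\,da=N$, and since $\gep'$ is arbitrary, we obtain
\be\label{eq:count} \E W_k\ \le\ ks^2V'(s)+o(N). \ee

Suppose the event that the $j$th point of $X^k$ has depth at most $kJ'(s)-\delta N$ had probability bounded below along a subsequence. Conditioning on it preserves the hypotheses, with a larger $C$, and forces $W_k\ge j$. Then \eqref{eq:count} would give $c\le s^2V'(s)$, contrary to $s<s_c$. So this event has probability tending to $0$. Taking $s$ close to $s_c$ and $\delta$ small proves the bound, as $J'(s_c)=S_\infty(c)$.

Finally, the spread sample $X'$ in the previous proof satisfies the present hypotheses. With $\theta=s_c$, \eqref{eq:finite} shows that it attains the constant $S_\infty(c)$.
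\end{proof}

\appendix

\section{Processes invariant under independent displacements}

The following lemma is a form of the theorem of Dobrushin and Stone \cite{St}. We include the short proof.

\begin{lem}\label{lem:dob}
Let $Z$ be a stationary point process on $\R$ with finite intensity. Suppose its law is unchanged when its points are displaced by independent copies of $\xi=\log(\zeta/\zeta')$. Then $Z$ is a Poisson process with a random constant intensity.
\end{lem}

\begin{proof}
By the ergodic theorem, $\#(Z\cap[a,a+\ell])/\ell$ converges in $L^1$, uniformly in $a$, to a translation invariant variable $\Theta$. Let $g:\R\to[0,1]$ be continuous with compact support, and set $g_n(z)=\E g(z+\xi_1+\dots+\xi_n)$. Invariance gives
$$\E\prod_{z\in Z}(1-g(z))\ =\ \E\prod_{z\in Z}(1-g_n(z)).$$
We have $\int g_n=\int g$. As $\xi$ has a bounded density and finite variance, the local central limit theorem shows that $\sup g_n\to0$, and that $g_n-g_n(\cdot+a)\to0$ in $L^1$ for each $a$. So for fixed $\ell$ the difference between $\sum_{z\in Z}g_n(z)$ and $\int g_n(a)\,\ell^{-1}\#(Z\cap[a,a+\ell])\,da$ tends to $0$ in $L^1$. Letting $\ell\to\infty$ shows that $\sum_zg_n(z)\to\Theta\int g$ in $L^1$. Hence $\E\prod(1-g(z))=\E\exp(-\Theta\int g)$, which identifies the law of $Z$.
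\end{proof}

\section{Smoothing the initial profile}

\begin{lem}\label{lem:smooth}
Let $\rho_0$ and $t<T$ be as in Theorem \ref{thm:euler}. There are a constant $C_0$ and, for $0<\delta<1$, reference profiles $r_\delta$ on $[0,t]\times\R$ that satisfy the hypotheses of Proposition \ref{prop:stable} with this $C_0$. They also satisfy $\rho_0\le e^{C_0\delta}r_\delta(0,\cdot)$, and $r_\delta(0,\cdot)\to\rho_0$ in $L^1$ as $\delta\to0$.
\end{lem}

\begin{proof}
We smooth the characteristic speed $c_0=J'(\rho_0)$. It is integrable and at most $J'(C)$. As $J'$ is concave, increasing and zero at $0$, the function $e^{Cu}c_0(u)$ is non-decreasing. So is $c_0(u)+u/T$. Put
$$c_1(u)\ =\ \E c_0(u+\delta\zeta),\qquad c_2(u)\ =\ \E c_1(u+\delta\zeta).$$
These functions are strictly positive and inherit all the properties just listed. For $i=1,2$ we have
$$c_{i-1}\ \le\ (1+C\delta)c_i,\qquad \delta(\log c_i)'\ =\ 1-c_{i-1}/c_i\quad\text{a.e.}$$
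Hence $\log c_1$, $\log c_2$ and $(\log c_2)'$ are Lipschitz, and $(\log c_2)'\ge-C$. Also $c_2\to c_0$ in $L^1$ as $\delta\to0$.

For $0\le s\le t$ we have $1+sc_2'\ge1-t/T>0$, so we may define $c(s,u)$ by $c(s,y+sc_2(y))=c_2(y)$. Then
$$\partial_u\log c\ =\ \frac{(\log c_2)'(y)}{1+sc_2'(y)}\ \ge\ -\frac{C}{1-t/T},\qquad \partial_s\log c\ =\ -c\,\partial_u\log c,$$
and both derivatives are bounded and Lipschitz. The function $r_\delta=(J')^{-1}(c)$ is an integrable classical solution of \eqref{eq:euler}, so its mass is constant.

Finally, $(J')^{-1}(c)/c$ is smooth and positive on $[0,J'(C)]$. Thus $\log r_\delta$ is an increasing function of $\log c$ with bounded first and second derivatives, and this function does not depend on $\delta$. This gives the required regularity of $\log r_\delta$, together with the bounds $-\partial_u\log r_\delta\le C_0$ and $\rho_0\le e^{C_0\delta}r_\delta(0,\cdot)$. The convergence in $L^1$ follows because $(J')^{-1}$ is Lipschitz on $[0,J'(C)]$.
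\end{proof}

\end{document}
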